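\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Posterior Contraction\\ for Bayesian Relevance Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FG} stated that a relevance vector machine with a global-local prior and a well-conditioned kernel matrix has squared error at most of order $q_n$, the number of nonzero true coefficients. We give a short, self-contained proof, based on one matrix comparison and Jensen's inequality. It bounds the error of the posterior mean and the posterior variance together, under weaker conditions on the prior. It also avoids a step of the original argument which equates a prior moment with an expected posterior moment, and which we show can fail.
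\end{abstract}

\section{Introduction}

Kernel expansions allow a nonlinear regression function to be fitted with $n$ coefficients from $n$ observations, however many covariates there are. Such an expansion can also interpolate the noise. A Bayesian analysis relies on the prior to prevent this, and one would like a simple explanation of why it succeeds.

The relevance vector machine (RVM) of \citet{Tipping} gives each coefficient its own prior variance. \citet{CGM} developed a hierarchical Bayes version for problems with many covariates. \citet{FG} equipped the model with global-local priors, whose risk in the normal means problem had been studied by \citet{PKV} and \citet{GC}. Their main theorem bounds the risk of the posterior mean by a multiple of the number $q_n$ of nonzero coefficients. A companion theorem does the same for the posterior variance, and the two together give posterior contraction. Their proofs estimate four terms through separate chains of matrix inequalities and moments of the largest local scale. One step uses the tower property under the true distribution of the data, where it does not hold (Remark~\ref{gap}). All our comparisons are with the arXiv text; we have not examined the later journal version.

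The purpose of this note is to give a complete proof that is also shorter. Given the local scales, the posterior loss is at most of order $q_n+TW$, where $T$ is an effective number of nonzero coefficients and $W$ is the maximum of $n$ squared normal variables. The posterior keeps $T$ of order at most $q_n/\log n$, while $W$ is of order at most $\log n$. No tests, sieves or concentration results for the error variance are needed.

The ingredients have well-known sources. The quantity $T$ is that of \citet{PV}. Bounding the posterior dimension first, and the noise by a maximum, is a strategy used by \citet{CSV}; see \citet{SL} for continuous shrinkage priors. Lemma~\ref{transfer} adapts the change of measure inequality of \citet{DV}, which was applied to posteriors by \citet{Zhang}, among others. It is a moment form of the principle that sets of very small prior mass have small posterior mass \citep[Theorem 8.20]{GV}. To accommodate the unknown variance, we observe that the relevant Bayes factor increases along rays. Everything we use, beyond the conjugate normal formulas, is proved below.

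Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 reads off the result for polynomial kernels. Section 5 contains some closing comments.

\section{Hierarchical Kernel Regression Model}

\subsection{The Relevance Vector Machine}

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed covariates, and let $K$ be the symmetric $n\times n$ matrix of values of a kernel at the pairs $(x_i,x_j)$. The data are generated as
\[
Y=\mu+\epsilon,\qquad \mu=K\beta_0,\qquad \epsilon\sim N(0,\sigma_0^2I).
\]
They are analyzed with the likelihood $Y\mid\beta,\sigma^2\sim N(K\beta,\sigma^2I)$ and the prior of \citet{FG}:
\begin{itemize}
\item[(i)] $\beta\mid\sigma^2,\Lambda\sim N(0,\sigma^2\tau_n^2\Lambda^2)$, where $\Lambda^2=\diag(\lambda_1^2,\dots,\lambda_n^2)$;
\item[(ii)] $\sigma^2\sim IG(a/2,b/2)$;
\item[(iii)] $\lambda_1^2,\dots,\lambda_n^2$ are i.i.d.\ from $\pi$, independently of $\sigma^2$.
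\end{itemize}
Here $a,b>0$ and the distribution $\pi$ on $(0,\infty)$ are fixed, and $\tau_n>0$ is deterministic. Put
\[
\Sigma=I+\tau_n^2K\Lambda^2K,\qquad H=I-\Sigma^{-1}=K(K^2+\tau_n^{-2}\Lambda^{-2})^{-1}K,
\]
so that $0\le H\le I$. We have $Y\mid\sigma^2,\Lambda\sim N(0,\sigma^2\Sigma)$, and conjugacy gives, for $n\ge3$,
\begin{equation}\label{conj}
K\beta\mid\sigma^2,\Lambda,Y\sim N(HY,\sigma^2H),\qquad
E(\sigma^2\mid\Lambda,Y)=\frac{b+Y^T\Sigma^{-1}Y}{n+a-2}\le\frac3n\,(b+\|Y\|^2).
\end{equation}
Integrating out $\sigma^2$, the posterior of $\Lambda$ is proportional to its prior times $L_\Lambda(Y)$, where
\begin{equation}\label{BF}
L_\Lambda(y)=|\Sigma|^{-1/2}\left(\frac{b+\|y\|^2}{b+y^T\Sigma^{-1}y}\right)^{(n+a)/2}.
\end{equation}
This is the Bayes factor against $\beta=0$. That is, it is the density of $Y$ given $\Lambda$ divided by the density of $\sigma Z$, where $\sigma^2$ follows (ii) and $Z\sim N(0,I)$ is independent of $\sigma$.

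\subsection{Notations}

We write $E_0$ and $P_0$ for the true law of $Y$, $E_\pi$ for the prior expectation over $\Lambda$ with $Y$ held fixed, and $E(\cdot\mid Y)$ and $V(\cdot\mid Y)$ for the posterior mean and covariance. The norm is Euclidean, and inequalities between matrices refer to the positive semidefinite order. The relation $u_n\preceq v_n$ means $u_n=O(v_n)$.

\section{Posterior Contraction with Bounded Kernel}

We work under the assumptions of \citet{FG}.

\medskip\noindent\textbf{Regularity conditions:}
\begin{itemize}
\item[\textbf{(A1)}] There are constants $c_1,c_2>0$ such that $c_1I\le K\le c_2I$ for all large $n$.
\item[\textbf{(A2)}] The variance $\sigma_0^2>0$ is fixed, and $\max_i|\beta_{0i}|<M$ for a constant $M$.
\item[\textbf{(A3)}] Exactly $q_n$ entries of $\beta_0$ are nonzero, and $q_n=o(n)$.
\end{itemize}

\begin{theorem}\label{main}
Assume (A1)--(A3). Suppose that $m=E_\pi\lambda_1^2<\infty$ and that $\tau_n^2\preceq n^{-1-\gamma}q_n$ for some fixed $\gamma>0$. Then
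\[
E_0\|E(K\beta\mid Y)-K\beta_0\|^2+E_0\tr V(K\beta\mid Y)
=E_0E(\|K\beta-K\beta_0\|^2\mid Y)\preceq q_n .
\]
\end{theorem}

\begin{remark}
The case $\gamma=1/2$ contains both theorems in Section 3 of \citet{FG}, which assume $E_\pi\lambda_1^4<\infty$. The case $\gamma=1/(1+\delta)$ contains their extension to priors with $E_\pi\lambda_1^{2+2\delta}<\infty$. There is no restriction on $p$, and $q_n$ may stay bounded.
\end{remark}

The proof uses one lemma, which passes from the prior to the posterior.

\begin{lemma}\label{transfer}
Let $\rho>0$ be the prior probability that $\sigma\ge\sigma_0$. Under (A1), every bounded measurable function $f$ of $\Lambda$ satisfies
\[
E_0E(f\mid Y)\le\log E_\pi e^f+\log\frac1\rho+\frac{\|\mu\|^2}{2\sigma_0^2}+\frac{mc_2^2\,n\tau_n^2}{2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{transfer}:}
Since $y^T\Sigma^{-1}y\le\|y\|^2$, formula \eqref{BF} shows that $L_\Lambda(sy)$ is nondecreasing in $s\ge0$. We use this twice. First, $L_\Lambda(Y)\ge L_\Lambda(0)=|\Sigma|^{-1/2}\ge e^{-\tr(\Sigma-I)/2}$, so by Jensen's inequality
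\begin{equation}\label{lower}
-\log E_\pi L_\Lambda(Y)\le\tfrac12E_\pi\tr(\Sigma-I)\le\tfrac12mc_2^2\,n\tau_n^2 .
\end{equation}
Second, $L_\Lambda$ is a probability density with respect to the law of $\sigma Z$, so for each fixed $\Lambda$
\begin{equation}\label{upper}
1=E\,L_\Lambda(\sigma Z)\ge\rho\,E\,L_\Lambda(\sigma_0Z)=\rho\,E_0[r(Y)L_\Lambda(Y)],
\end{equation}
where $r$ is the density of $N(0,\sigma_0^2I)$ with respect to $N(\mu,\sigma_0^2I)$. By Jensen's inequality and Bayes' formula,
\[
E(f\mid Y)\le\log E(e^f\mid Y)=\log E_\pi[e^f r(Y)L_\Lambda(Y)]-\log r(Y)-\log E_\pi L_\Lambda(Y).
\]
Now apply $E_0$. By Jensen's inequality, Fubini's theorem and \eqref{upper}, the first term contributes at most $\log(E_\pi e^f/\rho)$. The second contributes $\|\mu\|^2/(2\sigma_0^2)$, and the third is bounded in \eqref{lower}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}:}
The equality is the bias-variance decomposition. For the bound, let $\kappa=c_2/c_1$ and
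\[
h_i=\frac{c_1^2\tau_n^2\lambda_i^2}{1+c_1^2\tau_n^2\lambda_i^2},\qquad
T=\sum_{i=1}^nh_i,\qquad
W=\max_{i\le n}\frac{(K\epsilon)_i^2}{4c_2^2\sigma_0^2}.
\]
Below, $C$ denotes constants depending only on $a,b,\sigma_0,m,\gamma$ and an upper bound for $\kappa$.

From $K^2\ge c_1^2I$ we get $\|\epsilon\|^2\le c_1^{-2}\|K\epsilon\|^2\le CnW$ and
\[
H\le K(c_1^2I+\tau_n^{-2}\Lambda^{-2})^{-1}K=c_1^{-2}K\diag(h_1,\dots,h_n)K .
\]
Hence $\epsilon^TH\epsilon\le CTW$ and $\tr H\le\min(n,\kappa^2T)$. By \eqref{conj} and $0\le H\le I$,
\begin{equation}\label{loss}
\begin{split}
E(\|K\beta-\mu\|^2\mid\Lambda,Y)
&=\|H\epsilon-(I-H)\mu\|^2+E(\sigma^2\mid\Lambda,Y)\tr H\\
&\le2\epsilon^TH\epsilon+2\|\mu\|^2+\frac3n\,(b+2\|\mu\|^2+2\|\epsilon\|^2)\tr H\\
&\le C(1+\|\mu\|^2+TW).
\end{split}
\end{equation}
Since $0\le T\le n$ and $x\le e^x$,
\begin{equation}\label{split}
TW=2T\log n+T(W-2\log n)\le2T\log n+e^W/n .
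\end{equation}
Each $(K\epsilon)_i$ is centered normal with variance at most $c_2^2\sigma_0^2$. Bounding the maximum by the sum gives $E_0e^W/n\le Ee^{Z_1^2/4}=\sqrt2$.

It remains to bound $T\log n$. By convexity, $n^{\gamma h}\le1+n^\gamma h$ for $0\le h\le1$. The $h_i$ are i.i.d.\ under the prior, with $E_\pi h_1\le mc_2^2\tau_n^2$, so
\[
\log E_\pi e^{\gamma T\log n}\le n\log(1+n^\gamma E_\pi h_1)\le mc_2^2\,n^{1+\gamma}\tau_n^2 .
\]
Lemma~\ref{transfer} with $f=\gamma T\log n$, together with \eqref{loss} and \eqref{split}, now yields
\begin{equation}\label{final}
E_0E(\|K\beta-\mu\|^2\mid Y)\le C\,(1+\|\mu\|^2+c_2^2\,n^{1+\gamma}\tau_n^2).
\end{equation}
Finally, $\|\mu\|^2\le c_2^2M^2q_n$ and $0<n^{1+\gamma}\tau_n^2\preceq q_n$. The latter forces $q_n\ge1$ for large $n$, so the right side of \eqref{final} is $O(q_n)$. \qed

\medskip
Markov's inequality turns Theorem~\ref{main} into a contraction statement.

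\begin{corollary}
Under the conditions of Theorem~\ref{main}, for every sequence $M_n\to\infty$,
\[
E_0P(\|K\beta-K\beta_0\|^2\ge M_nq_n\mid Y)\to0 .
\]
\end{corollary}

\begin{remark}\label{gap}
This remark is not needed for the proof. In place of Lemma~\ref{transfer}, display (10) of \citet{FG} uses
\[
E_0E(\lambda_{\max}^4\mid Y)=E_\pi\lambda_{\max}^4\le nE_\pi\lambda_1^4,\qquad\lambda_{\max}=\max_i\lambda_i .
\]
The equality would be valid if $Y$ were drawn from the prior predictive distribution. Under $P_0$, the resulting bound can fail by an unbounded factor.

To see this, take $\sigma_0=1$, $\tau_n^2=n^{-2}$, $q_n=\lfloor\sqrt n\rfloor$ and $\pi(\lambda^2>t)=t^{-3}$ for $t\ge1$. With $e_i$ the coordinate vectors, let
\[
\beta_0=e_2+\dots+e_{q_n+1},\qquad u=\beta_0/\sqrt{q_n},\qquad K=I+\tfrac12(e_1u^T+ue_1^T).
\]
All their hypotheses hold, with $c_1=1/2$, $c_2=3/2$ and $E_\pi\lambda_1^4=3$. The vector $k=Ke_1$ has $\|k\|^2=5/4$ and $k^T\mu=\sqrt{q_n}$. Thus, with $P_0$-probability tending to one, $(k^TY)^2\ge3q_n/4$ and $b+\|Y\|^2\le2n$. Fix such a $Y$ and compare the events
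\[
A=\{\lambda_{\max}^2\le n\},\qquad
B=\{n^2\le\lambda_1^2\le2n^2,\ \max_{i>1}\lambda_i^2\le n\}.
\]
On $A$ we have $\Sigma\le(1+9/(4n))I$, so $L_\Lambda(Y)=O(1)$ uniformly. On $B$ we have $\tr(\Sigma-I)\le7$ and $\Sigma\ge I+kk^T$. Therefore $Y^THY\ge\frac49(k^TY)^2\ge q_n/3$ on $B$, and
\[
L_\Lambda(Y)\ge e^{-7/2}\Big(1-\frac{q_n}{6n}\Big)^{-n/2}\ge e^{q_n/12-7/2}.
\]
The prior probability of $B$ is asymptotic to $\frac78n^{-6}$, so $P(A\mid Y)=O(n^6e^{-q_n/12})\to0$. It follows that $E_0E(\lambda_{\max}^4\mid Y)\ge(1-o(1))n^2$, whereas $nE_\pi\lambda_1^4=3n$.
\end{remark}

\section{Posterior Contraction with Polynomial Kernel}

For the polynomial kernel $K_{ij}=(x_i\cdot x_j+1)^\theta$, $\theta>0$, the eigenvalues of $K$ may grow with $n$. No new argument is required, because the constant in \eqref{final} depends on $K$ only through $c_2/c_1$.

\begin{theorem}\label{poly}
Let $K$ be a polynomial kernel matrix with $t_1(n)I\le K\le t_2(n)I$, where $t_1(n)>0$ and $t_2(n)/t_1(n)=O(1)$. Assume the conditions of Theorem~\ref{main} other than (A1). Then
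\[
E_0\|E(K\beta\mid Y)-K\beta_0\|^2+E_0\tr V(K\beta\mid Y)\preceq q_nt_2^2(n).
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{poly}:}
Inequality \eqref{final} was derived for each fixed $n\ge3$ with $c_1I\le K\le c_2I$. Apply it with $c_j=t_j(n)$, and note that $\|\mu\|^2\le M^2q_nt_2^2(n)$ and $t_2(n)\ge K_{11}\ge1$. \qed

\medskip
For polynomial kernels, this gives the mean and variance bounds for $K\beta$ in Section 4 of \citet{FG}, without their condition $t_2^2(n)=o(n/q_n)$. Contraction at squared radius $M_nq_nt_2^2(n)$ follows for every $M_n\to\infty$. Their last theorem, on recovering $\beta$ itself under a different choice of $\tau_n$, is a separate statement that we do not treat.

\section{Discussion}

Under (A1) and (A2), the signal $\|K\beta_0\|^2$ is itself $O(q_n)$. The content of Theorem~\ref{main} is therefore that the posterior fits very little of the noise, whose squared norm is of order $n$. The proof shows why. Shrinking $\tau_n^2$ below $q_n/n$ by a power of $n$ makes each effective coefficient cost a multiple of $\log n$ in log prior mass, and this offsets the $\log n$ in the maximum of the noise. A single local scale may still become very large, as in Remark~\ref{gap}, but it adds at most one to $T$.

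Sparsity and boundedness of $\beta_0$ enter only through $\|K\beta_0\|^2$ in \eqref{final}. A bound that is uniform over arbitrarily large signals would call for a lower bound on the tails of $\pi$, as in \citet{PKV} and \citet{GC}. For sharp risk results with strong signals, unknown variance and an orthogonal design, see \citet{Wakayama}.

\end{document}
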